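\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Exactly optimal splitting for non-monotone inclusions]
{Exactly optimal forward-reflected-anchored-backward splitting for non-monotone
inclusion problems, and the role of double inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We determine the exact worst-case complexity of the inclusion $0\in Fu+Gu$ when $G$ is
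$L$-Lipschitz and generalized monotonicity, with any real modulus $\mu$, is assumed only of the
sum $F+G$. For every $N$, the smallest residual that can be guaranteed with $N$ evaluations of
$G$ has a closed form in Fibonacci polynomials. The upper bound comes from a
forward-reflected-anchored-backward algorithm with a moving anchor. The lower bound holds for
all randomized methods, however many resolvents of $F$ they compute. For $0<\mu\le L/2$ we also
find the exact minimax distance to the solution. No inertial term can improve these bounds.
However, when $\mu=0$ and $G$ is itself monotone, two inertial terms give a strictly smaller
residual. This improves on the guarantee of the fast extragradient method for classical
monotone problems.

\smallskip
\noindent{\bf [MSC Classification]} 47H05; 47J20; 47J25; 49J40; 90C60.}

\section{Introduction}

Let $H$ be a real Hilbert space. We consider the problem of finding $u^*\in H$ with
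\begin{equation}\label{inc}
0\in Fu^*+Gu^*.
\end{equation}
The mapping $G:H\to H$ is $L$-Lipschitz and is evaluated directly. The operator $F:H\to2^H$ is
accessed through its resolvent $J_{\gamma F}=(I+\gamma F)^{-1}$. Variational inequalities arise
when $F$ is a normal cone, and mixed variational inequalities when $F$ is a subdifferential. We
measure the quality of a point by its \emph{residual}
\[
\res(u)=\inf\{\|a\|:a\in Fu+Gu\},
\]
and $R$ denotes a bound on the distance from the starting point to a solution.

The forward-backward method \cite{LM} may diverge when $G$ is only monotone and Lipschitz. Tseng
\cite{Tseng} restored convergence with a second evaluation of $G$ per iteration. Malitsky and Tam
\cite{MT} did so with a single evaluation:
\[
u_{k+1}=J_{\gamma F}\big(u_k-\gamma Gu_k-\gamma(Gu_k-Gu_{k-1})\big),\qquad 0<\gamma<\tfrac1{2L}.
\]
The threshold $1/(2L)$ is sharp for this iteration \cite{Shehu}. Izuchukwu, Aphane and Aremu
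\cite{IAA} added an anchor $w^*$ and two inertial terms, with $\theta_1\ge0\ge\theta_2$:
\begin{equation}\label{frab}
\begin{aligned}
u_{k+1}=J_{\gamma F}\Big(&\lambda_kw^*+(1-\lambda_k)\big(u_k+\theta_1(u_k-u_{k-1})
+\theta_2(u_{k-1}-u_{k-2})\big)\\
&-\gamma Gu_k-\gamma(1-\lambda_k)(Gu_k-Gu_{k-1})\Big).
\end{aligned}
\end{equation}
Tran \cite{Tran} extended their strong convergence theorem to operators whose monotonicity
moduli may be negative, provided that $\mu_F+\mu_G\ge0$. In that setting the sum is monotone,
although one summand need not be. No rate is given there, and two questions remain.
\emph{How fast can any method be when monotonicity is known only for the sum? Can double inertia
improve the worst case?}

Anchoring is known to give residuals of the optimal order $LR/N$ after $N$ evaluations of $G$
\cite{YR}. For nonlinear monotone equations, the best guarantee that we know of is
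$4LR/(N+1)$ for odd $N$. It is due to Lee and Kim's fast extragradient method \cite{LK}, and is
shared by its dual \cite{YKSR}. Cai, Oikonomou and Zheng \cite{COZ} extended that method to a
maximally monotone $F$ and a comonotone sum. Anchored methods with one evaluation per iteration
\cite{CZ,SYLGG} have larger constants, and strongly monotone equations are treated in
\cite{YR2}. In the other direction, Shugart and Altschuler \cite{SA} proved the lower bound
$(3\sqrt3/2+o(1))LR/N$ for Krylov methods on linear monotone equations. Exactly matching bounds
are known when the resolvent of the whole operator is available \cite{PR}. We are not aware of
any for a forward operator that is merely Lipschitz.

In this paper we answer both questions.
\begin{enumerate}
\item Suppose that $F+G$ is maximally $\mu$-monotone, with $\mu\in\R$. We compute the minimax
residual over all randomized methods, for every $N$ (Theorems \ref{thm:upper} and
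\ref{thm:main}). For $\mu>0$ it equals
\[
\frac{2\mu R}{\phi_{N+1}+\sqrt{\phi_N\phi_{N+2}}-1},\qquad
\phi_0=0,\quad\phi_1=1,\quad\phi_{k+1}=\frac\mu L\phi_k+\phi_{k-1}.
\]
For $\mu=0$ it equals $4LR/(N+1)$ if $N$ is odd and $4LR/\sqrt{N(N+2)}$ if $N$ is even. For
$\mu<0$ it exceeds the value for $|\mu|$ by exactly $2|\mu|R$. The optimal method resembles
\eqref{frab}, with a moving anchor and $\theta_1=\theta_2=0$.
\item For $0<\mu\le L/2$ we compute the minimax distance to the solution (Theorem
\ref{thm:dist}). The same value is exact for deterministic projection methods on non-monotone
variational inequalities with a strong Minty solution (Theorem \ref{thm:vi}).
\item If both $F+G$ and $G$ are monotone, two inertial terms lower the leading constant from $4$
to $\sqrt{40/3}<3.66$ (Theorem \ref{thm:inertia}). Thus the guarantee of \cite{LK} is exactly
optimal when only the sum is monotone, and is not optimal for classical monotone problems.
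\end{enumerate}

Several ideas come from earlier work. Comparing every iterate with the last one, with
coefficients that depend on the horizon, is the dual anchoring of Yoon, Kim, Suh and Ryu
\cite{YKSR}. Moving anchors of another kind appear in \cite{ACS}. Our lower bounds combine the
resisting oracle of \cite{NY} with dead zones of the type used in \cite{WS}. The proof of
Theorem \ref{thm:inertia} is in the spirit of the multiplier method of \cite{LRP}.

Section \ref{sec2} collects the tools and constructs the optimal step sizes. Section \ref{sec3}
contains the algorithms and the lower bounds. Section \ref{sec4} treats variational
inequalities, and Section \ref{sec5} states what remains open.

\section{Preliminaries}\label{sec2}

Throughout, $L,R>0$, $\mu\in\R$, $N\ge1$ is an integer, and $n=N+1$.

\subsection{Generalized monotone operators}

\begin{definition}
An operator $A:H\to2^H$ is \emph{$\mu$-monotone} if $\ip{a-a'}{u-u'}\ge\mu\|u-u'\|^2$ whenever
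$a\in Au$ and $a'\in Au'$. It is \emph{maximally $\mu$-monotone} if $A-\mu I$ is maximally
monotone.
\end{definition}

\begin{lemma}[\cite{BC,DP,Tran}]\label{lem:facts}
Let $A$ be maximally $\mu$-monotone, and let $B:H\to H$ be Lipschitz and $\mu'$-monotone. Then
$B$ is maximally $\mu'$-monotone and $A+B$ is maximally $(\mu+\mu')$-monotone. If $\gamma>0$
and $1+\gamma\mu>0$, then $J_{\gamma A}$ is single-valued and defined on all of $H$.
\end{lemma}

Each of our upper bounds reduces to the sign of the following sum.

\begin{lemma}\label{lem:sum}
Let $c_0,\dots,c_N>0$, let $d_k,y_k\in H$ for $1\le k\le N$, and put $y_0=0$ and
$d_{N+1}=-y_N$. Then
\begin{equation}\label{Sigma}
\begin{aligned}
\Sigma&:=\sum_{k=1}^N\big(c_{k-1}\|d_k+y_{k-1}\|^2-c_k\|y_k\|^2\big)\\
&\phantom{:}=\sum_{k=1}^{N+1}c_{k-1}\|d_k\|^2+2\sum_{k=1}^Nc_k\ip{d_{k+1}}{y_k}.
\end{aligned}
\end{equation}
If $t_1,\dots,t_{N+1}\in[0,1]$ and $c_k\|y_k\|^2\le t_k(1-t_{k+1})c_{k-1}\|d_k\|^2$ for
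$1\le k\le N$, then $\Sigma\ge0$.
\end{lemma}

\begin{proof}
Expanding the squares gives the identity. Under the last hypothesis,
\[
2c_k|\ip{d_{k+1}}{y_k}|\le t_kc_{k-1}\|d_k\|^2+(1-t_{k+1})c_k\|d_{k+1}\|^2,
\]
and it remains to sum over $k$.
\end{proof}

\subsection{Fibonacci polynomials and step sizes}

For $q>0$ let $\phi_{-1}=1$, $\phi_0=0$ and $\phi_{k+1}=q\phi_k+\phi_{k-1}$. Define
\[
\varrho_N(q)=\phi_{N+1}+\sqrt{\phi_N\phi_{N+2}},\qquad \varrho_N(-q)=1/\varrho_N(q).
\]
The $\phi_k$ with $k$ odd are at least $1$, so $\varrho_N(q)>1$ for $q>0$. Put
\begin{equation}\label{EN}
E_N(q)=\frac{2q}{\varrho_N(q)-1}\quad(q\ne0),\qquad
E_N(0)=\begin{cases}4/(N+1),&N\text{ odd},\\ 4/\sqrt{N(N+2)},&N\text{ even}.\end{cases}
\end{equation}
Then $E_N(-q)=E_N(q)+2q$. As $q\downarrow0$ we have $\phi_{2j}=jq+O(q^3)$ and
$\phi_{2j+1}=1+O(q^2)$. Hence $E_N$ is continuous on $\R$.

The next sequence produces both the optimal method and the worst problem.

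\begin{lemma}\label{lem:v}
Let $q\ne0$ and $\varrho=\varrho_N(q)$. There are positive numbers $\zeta,v_0,\dots,v_{n+1}$
such that
\[
v_{k+1}=qv_k+v_{k-1}\quad(1\le k\le n),\qquad
(v_0,v_1,v_n,v_{n+1})=(\zeta,1,\varrho,\zeta\varrho).
\]
Moreover, $\sum_{k=1}^nv_k^2=\zeta(\varrho^2-1)/q$ and $\zeta^2\le2+q^2$.
\end{lemma}

\begin{proof}
For $q>0$ take $\zeta=\sqrt{\phi_{N+2}/\phi_N}$ and $v_k=\phi_k+\zeta\phi_{k-1}$. Then
$\zeta^2=1+q^2+q\phi_{N-1}/\phi_N\le2+q^2$. For $q<0$, reverse the sequence belonging to $|q|$
and divide it by $\varrho_N(|q|)$. The sum telescopes, because
$qv_k^2=v_kv_{k+1}-v_{k-1}v_k$.
\end{proof}

We write $\bar v_k=v_{n+1-k}$, so that $\bar v_{k-1}=q\bar v_k+\bar v_{k+1}$.

\begin{definition}
Step sizes $\gamma_1,\dots,\gamma_N\ge0$ with $\gamma_N>0$ are \emph{admissible} if there are
$t_1,\dots,t_{N+1}\in[0,1]$ such that, for all $k$,
\begin{equation}\label{adm}
1+2\mu\gamma_k>0,\quad 1+\gamma_k(\mu-L)>0,\quad
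L^2\gamma_k^2\le t_k(1-t_{k+1})(1+2\mu\gamma_k).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:steps}
The following step sizes are admissible.
\begin{enumerate}
\item[(a)] For $\mu\ne0$, with $q=\mu/L$,
\[
\gamma_k=\frac1{2\mu}\Big(\frac{v_{k+1}\bar v_k}{v_k\bar v_{k+1}}-1\Big).
\]
They are positive, and $\prod_{k=1}^N(1+2\mu\gamma_k)=\varrho_N(q)^2$.
\item[(b)] For $\mu=0$ and $N=2m$,
\[
\gamma_{2j-1}=\frac{m+1-j}{L\sqrt{m(m+1)}},\qquad \gamma_{2j}=\frac{j}{L\sqrt{m(m+1)}}.
\]
Their sum is $2/(LE_N(0))$.
\item[(c)] For $\mu=0$, $N$ odd and $0<\eta<1$, the steps $\gamma_{2j-1}=\eta/L$ and
$\gamma_{2j}=0$. Their sum is $2\eta/(LE_N(0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (b) take $t_{2j-1}=(m+1-j)/m$ and $t_{2j}=j/(m+1)$. In (c) take $t_{2j-1}=1$ and $t_{2j}=0$.

For (a), put $\omega_k=(v_{k+1}\bar v_k-v_k\bar v_{k+1})/q$ for $0\le k\le n$. Lemma
\ref{lem:v} gives
\begin{equation}\label{omega}
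\omega_0=\omega_n=0,\qquad \omega_{k-1}+\omega_k=2v_k\bar v_k\quad(1\le k\le n).
\end{equation}
We first show that $\omega_1,\dots,\omega_N>0$. Write $v_{k\pm1}=s\pm qv_k/2$ and
$\bar v_{k\pm1}=\bar s\mp q\bar v_k/2$. Then
\[
v_{k+1}\bar v_{k+1}-v_{k-1}\bar v_{k-1}=q(v_k\bar s-s\bar v_k),\qquad
q(\omega_k-\omega_{k-1})=2(s\bar v_k-v_k\bar s).
\]
Hence $2v_k\bar v_k+2v_{k+1}\bar v_{k+1}+q^2\omega_k$ does not depend on $k$. It is positive at
$k=0$, so it equals $(4+q^2)\bar\omega$ for some $\bar\omega>0$. By \eqref{omega}, the numbers
$\varepsilon_k=\omega_k-\bar\omega$ satisfy
\[
\varepsilon_{k-1}+(2+q^2)\varepsilon_k+\varepsilon_{k+1}=0\qquad(1\le k\le N).
\]
So the maximum of $|\varepsilon_k|$ is attained only at $k=0$ and $k=n$, where it equals
$\bar\omega$. This proves the positivity.

Now $L\gamma_k=\omega_k/(2v_k\bar v_{k+1})>0$ and
$1+2\mu\gamma_k=v_{k+1}\bar v_k/(v_k\bar v_{k+1})>0$. Let $t_k=\omega_k/(2v_k\bar v_k)$. By
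\eqref{omega}, $t_k\in[0,1]$ and $1-t_{k+1}=\omega_k/(2v_{k+1}\bar v_{k+1})$. Thus the last
condition in \eqref{adm} holds with equality. It implies
$L^2\gamma_k^2\le1+2\mu\gamma_k<(1+\mu\gamma_k)^2$. Since $1+\mu\gamma_k>0$, the second
condition follows. The product telescopes to
$v_n\bar v_1/(v_1\bar v_n)=\varrho_N(q)^2$.
\end{proof}

\section{Algorithm and Convergence analysis}\label{sec3}

\subsection{The algorithm and its residual}

Given $\gamma_1,\dots,\gamma_N\ge0$ with $\gamma_N>0$ and $1+2\mu\gamma_k>0$, define
\begin{equation}\label{coef}
T_N=0,\quad T_{k-1}=\gamma_k+(1+2\mu\gamma_k)T_k,\quad
\lambda_k=\frac{\gamma_k}{T_{k-1}},\quad \beta_k=\frac{T_k}{T_{k-1}}\qquad(1\le k\le N).
\end{equation}
Put also $\beta_0=0$ and $S_k=1+2\mu T_k$. Then $T_k>0$ for $k<N$, and
\begin{equation}\label{ST}
S_k=\prod_{j>k}(1+2\mu\gamma_j),\qquad T_{k-1}-T_k=\gamma_kS_k.
\end{equation}
In particular $\lambda_k,\beta_k\in[0,1]$. When $\gamma=0$ we set $J_{\gamma F}=I$.

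\begin{algorithm}\label{alg1}
Take $u_0\in H$, $w_1=u_0$ and $r_0=0$. For $k=1,\dots,N$ set
\begin{align*}
u_k&=J_{\gamma_kF}\big(\lambda_kw_k+(1-\lambda_k)(u_{k-1}-\beta_{k-1}r_{k-1})
-\gamma_kGu_{k-1}\big),\\
r_k&=\gamma_k(Gu_k-Gu_{k-1}),\\
w_{k+1}&=\beta_kw_k+(1-\beta_k)u_k.
\end{align*}
Return $u_N$.
\end{algorithm}

Here $r_k$ is the reflection term and $w_k$ is the anchor. The vector $r_N$ is needed only in the
analysis, so $G$ is evaluated $N$ times.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $G:H\to H$ is $L$-Lipschitz;
\item $A=F+G$ is maximally $\mu$-monotone;
\item $A$ has a zero $u^*$ with $\|u_0-u^*\|\le R$.
\end{enumerate}
\end{assumption}

\begin{remark}
By Lemma \ref{lem:facts}, the operators of \cite{Tran} satisfy (1) and (2) with
$\mu=\mu_F+\mu_G$. Under Assumption \ref{ass}, $F=A-G$ is maximally $(\mu-L)$-monotone. So
$J_{\gamma F}$ is well defined when $1+\gamma(\mu-L)>0$, and in particular for admissible steps.
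\end{remark}

In the key lemma the vectors $r_k$ are arbitrary. This will let us add inertial terms later.

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass} hold, and let the coefficients be given by \eqref{coef}. Suppose that
$w_1=u_0$, $r_0=0$, $w_{k+1}=\beta_kw_k+(1-\beta_k)u_k$ and
\begin{equation}\label{star}
\gamma_ka_k=\lambda_kw_k+(1-\lambda_k)(u_{k-1}-\beta_{k-1}r_{k-1})-u_k+r_k
\qquad(1\le k\le N),
\end{equation}
where $a_k\in Au_k$ whenever $\gamma_k>0$. Let $\Sigma$ be the sum \eqref{Sigma} formed with
\[
c_k=S_k,\qquad d_k=\frac{u_k-u_{k-1}}{T_{k-1}},\qquad y_k=\frac{r_k}{T_{k-1}}.
\]
If $\Sigma\ge0$, then $\res(u_N)\le(1+\sqrt{S_0})R/T_0$.
\end{lemma}

\begin{proof}
Write $u=u_N$ and $a=a_N$. Let $\Sigma_k$ be the $k$th term of the first sum in \eqref{Sigma}.
For $0\le k<N$ put
\[
V_k=\Big\|a+\frac{u-w_{k+1}}{T_k}\Big\|^2-S_k\Big\|\frac{u-u_k}{T_k}+y_k\Big\|^2.
\]
Fix $k\in\{1,\dots,N\}$ and set
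\[
\alpha=1/T_{k-1},\qquad \xi=u-u_k,\qquad b=a+\alpha(u_k-w_k),\qquad z=d_k+y_{k-1}.
\]
Multiplying \eqref{star} by $\alpha$ gives
\begin{equation}\label{star2}
\lambda_k(b-a+a_k)=y_k-(1-\lambda_k)z.
\end{equation}
Since $(1-S_{k-1})\alpha^2=-2\mu\alpha$, we have
\begin{align*}
V_{k-1}&=\|b+\alpha\xi\|^2-S_{k-1}\|\alpha\xi+z\|^2\\
&=\|b\|^2+2\alpha\ip{b-S_{k-1}z}{\xi}-2\mu\alpha\|\xi\|^2-S_{k-1}\|z\|^2.
\end{align*}
If $k=N$, then $\xi=0$ and $\lambda_N=S_N=1$. So $b=y_N$ by \eqref{star2}, and
$V_{N-1}=-\Sigma_N$.

If $k<N$, put $\alpha'=1/T_k$. The anchor update gives
$\alpha'(u_k-w_{k+1})=\alpha(u_k-w_k)$, whence
\[
V_k=\|b\|^2+2\alpha'\ip{b-S_ky_k}{\xi}-2\mu\alpha'\|\xi\|^2-S_k\|y_k\|^2.
\]
By \eqref{coef} and \eqref{ST}, $\alpha'S_k\lambda_k=\alpha'-\alpha$ and
$\alpha'S_k(1-\lambda_k)=\alpha S_{k-1}$. Multiplying \eqref{star2} by $\alpha'S_k$ therefore
gives $(\alpha'-\alpha)(b-a+a_k)=\alpha'S_ky_k-\alpha S_{k-1}z$. Consequently
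\[
V_k-V_{k-1}=2(\alpha'-\alpha)\big(\ip{a-a_k}{u-u_k}-\mu\|u-u_k\|^2\big)+\Sigma_k\ge\Sigma_k.
\]
The inequality holds by $\mu$-monotonicity if $\gamma_k>0$, and because $\alpha'=\alpha$ if
$\gamma_k=0$. Summing, we obtain $V_0\le-\Sigma\le0$. With $p=u-u_0$, this says
\begin{equation}\label{V0}
T_0\|a\|^2+2\ip ap-2\mu\|p\|^2\le0.
\end{equation}

Let $x=u-u^*$, $\varrho=\sqrt{S_0}$, $M=(1+\varrho)/T_0$ and $\tilde a=a/M$. Then
$2\mu=(\varrho-1)M$. Subtract the nonnegative number $2\varrho(\ip ax-\mu\|x\|^2)$ from
\eqref{V0} and divide by $M$. The result is
\begin{align*}
0&\ge(1+\varrho)\|\tilde a\|^2+2\ip{\tilde a}{p-\varrho x}
+(\varrho-1)\big(\varrho\|x\|^2-\|p\|^2\big)\\
&=\varrho\|\tilde a\|^2+\|\tilde a+p-\varrho x\|^2-\varrho\|x-p\|^2.
\end{align*}
Since $x-p=u_0-u^*$, we conclude that $\|a\|\le MR$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, Algorithm \ref{alg1} with admissible step sizes satisfies
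\[
\res(u_N)\le\frac{(1+\sqrt{S_0})R}{T_0}.
\]
The right-hand side equals $LR\,E_N(\mu/L)$ for the steps in Lemma \ref{lem:steps}(a) and (b).
It equals $LR\,E_N(0)/\eta$ for those in (c).
\end{theorem}

\begin{proof}
The definition of the resolvent gives \eqref{star}. By \eqref{adm} and \eqref{ST},
\[
S_k\|y_k\|^2\le S_kL^2\gamma_k^2\|d_k\|^2\le t_k(1-t_{k+1})S_{k-1}\|d_k\|^2.
\]
So Lemmas \ref{lem:sum} and \ref{lem:key} apply. Finally, $(1+\sqrt{S_0})/T_0$ equals
$2\mu/(\sqrt{S_0}-1)$ if $\mu\ne0$, and $2/\sum_k\gamma_k$ if $\mu=0$.
\end{proof}

\begin{remark}
For $\mu=0$ the constant step $1/(2L)$ is admissible, with $t_k=1/2$. It gives
$\lambda_k=1-\beta_k=1/(N+1-k)$ and $\res(u_N)\le4LR/N$.
\end{remark}

\subsection{The matching lower bound}

In all lower bounds, $H$ is separable and infinite-dimensional.

\begin{definition}
An \emph{$N$-call method} knows $u_0,\mu,L,R$. It evaluates $G$ at most $N$ times. It also
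evaluates resolvents $J_{\gamma F}$, with any $\gamma>0$ such that $1+\gamma(\mu-L)>0$, at most
$N'$ times, where $N'$ is an arbitrary finite number. It then returns a point. Each query, and
the output, is a measurable function of a random seed and the previous answers.
\end{definition}

No span condition is imposed. The definition covers any number of inertial terms and any
adaptive rule for steps and anchors. By translation and scaling, we may assume in the proofs
that $u_0=0$ and $L=1$.

The next lemma gives the upper triangular part of a matrix to $F$ and its subdiagonal to $G$.
Resolvents of $F$ then reveal no new direction, and each evaluation of $G$ reveals one.

\begin{lemma}\label{lem:hide}
Let $u_0=0$, $L=1$, $q>\mu$ and $m\ge2$. Let $K$ be a real $m\times m$ matrix with
\[
\ip{Kx}{x}\ge0\quad(x\in\R^m),\qquad K_{ij}=0\quad(i>j+1),\qquad |K_{j+1,j}|\le1.
\]
Suppose that $B=qI+K$ is invertible. Let $x^*\in\R^m$ have positive entries, with $\|x^*\|<R$
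and $Bx^*\in\R e_1$.

Then, for every $(m-1)$-call method and every $\eta>0$, there are a pair $(F,G)$ satisfying
Assumption \ref{ass} and an isometric copy of $\R^m$ in $H$ with the following property. The
output $u$ and its orthogonal projection $x$ onto $\R^m$ satisfy
\[
\res(u)\ge\|B(x-x^*)\|-\eta,\qquad \|u-u^*\|\ge\|x-x^*\|-\eta,
\]
and $|x_m|\le\eta$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
\emph{The operators.} Fix an orthonormal basis $(b_i)$ of $H$ and $\theta\in(0,\eta]$. Let $\pi$
clip every coordinate in this basis to $[-\theta,\theta]$, and let $\chi=I-\pi$. Since $\pi$ is
the projection onto a closed convex set, both maps are firmly nonexpansive. For indices
$i_1<\dots<i_m$, chosen below, identify $e_j$ with $b_{i_j}$. Extend $K$ by zero on the
orthogonal complement of $\R^m$.

Write $K=U+W$, where $U$ is upper triangular and $W$ is the subdiagonal part. Set
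\[
F=qI+\Lambda\pi+U\chi,\qquad G=W\chi-Bx^*,\qquad \Lambda=\frac{\|K\|^2}{4(q-\mu)}.
\]
Then $G$ is $1$-Lipschitz. Let $\Delta$ denote the difference between the values at two points.
From $\Delta u=\Delta\chi+\Delta\pi$ and $\ip{K\Delta\chi}{\Delta\chi}\ge0$ we get, for $A=F+G$,
\[
\ip{\Delta A}{\Delta u}\ge q\|\Delta u\|^2+\Lambda\|\Delta\pi\|^2
-\|K\|\,\|\Delta u\|\,\|\Delta\pi\|\ge\mu\|\Delta u\|^2.
\]
As $A$ is Lipschitz, it is maximally $\mu$-monotone.

The projection of $Au$ onto $\R^m$ is $B(x-x^*)+(\Lambda I-K)\pi x$, and
$\|\pi x\|\le\theta\sqrt m$. For small $\theta$, all entries of
\[
u^*=x^*-\theta B^{-1}(\Lambda I-K)(1,\dots,1)^{\mathsf T}
\]
exceed $\theta$, and then $Au^*=0$. Thus Assumption \ref{ass} and the two inequalities hold once
$\theta$ is small. The choice of $\theta$ does not depend on the indices.

\emph{The indices.} Let $F_k$ and $G_k$ be obtained by keeping only the leading $k\times k$
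blocks of $U$ and $W$. Then $F_k$ ($k\ge0$) and $G_k$ ($k\ge1$) depend only on $i_1,\dots,i_k$.
Moreover, for $0\le k<m$,
\begin{equation}\label{local}
|\ip u{e_j}|\le\theta\ \text{ for all }j>k
\quad\Longrightarrow\quad Fu=F_ku\ \text{ and }\ Gu=G_{k+1}u.
\end{equation}
For every permitted $\gamma$, the equation $u+\gamma F_ku=y$ has a unique solution, found by back
substitution. Indeed $U_{jj}\ge0$, so each coordinate solves a continuous scalar equation with
slope at least $1+\gamma q>0$.

We may assume that the method evaluates $G$ exactly $m-1$ times. Simulate it as follows. Answer
the $k$th evaluation with $G_k$. Answer each resolvent query made after exactly $k$ evaluations
with $J_{\gamma F_k}$. Let $X_k$ be the finite random set formed by these resolvent answers and
the next evaluation point, or the output if $k=m-1$.

The set $X_k$ depends only on the seed and on $i_1,\dots,i_k$. By Bessel's inequality,
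\[
\max_{u\in X_k}\ \sup_{i\ge l}|\ip u{b_i}|\longrightarrow0\qquad(l\to\infty)
\]
for every seed. For $k=0,\dots,m-1$ in turn, choose $l=i_{k+1}$ so large that this quantity
exceeds $\theta$ with probability at most $\eta/m$. Outside an event of probability at most
$\eta$, \eqref{local} shows that every simulated answer is the true answer for $(F,G)$. There the
true and simulated runs coincide, and $|x_m|\le\theta$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\mu\in\R$, $L,R>0$ and $N\ge1$,
\[
\inf_{N\text{-call methods}}\ \sup_{(F,G)}\ \mathbb E\,\res(u)=LR\,E_N(\mu/L).
\]
Here $u$ is the output, and the supremum is over all pairs satisfying Assumption \ref{ass}.
Algorithm \ref{alg1} attains this value, except that for $\mu=0$ and odd $N$ it comes
arbitrarily close.
\end{theorem}

\begin{proof}
Theorem \ref{thm:upper} gives the upper bound. For the lower bound, let $u_0=0$ and $L=1$, and
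fix $q>\mu$ with $q\ne0$. Take $\zeta$, $\varrho$, $v=(v_1,\dots,v_n)$ and
$\bar v=(\bar v_1,\dots,\bar v_n)$ from Lemma \ref{lem:v}. Define
\[
K=\sum_{j=1}^{n-1}\big(e_je_{j+1}^{\mathsf T}-e_{j+1}e_j^{\mathsf T}\big)
+\zeta\big(e_1e_1^{\mathsf T}+2e_1e_n^{\mathsf T}+e_ne_n^{\mathsf T}\big),\qquad B=qI+K.
\]
Then $\ip{Kx}x=\zeta(x_1+x_n)^2\ge0$. Since $\zeta\bar v_n=\bar v_{n+1}$, we have
\begin{align*}
(B\bar v)_j&=q\bar v_j+\bar v_{j+1}-\bar v_{j-1}=0\qquad(2\le j\le n),\\
(B\bar v)_1&=\bar v_0+\zeta\bar v_1+2\zeta\bar v_n=2\zeta(\varrho+1)=:h.
\end{align*}
Reversing the order of the coordinates turns $B$ into $B^{\mathsf T}$. Hence
$B^{\mathsf T}v=he_n$. If $Bx=0$, it follows that $x_n=0$, and then rows $n,\dots,2$ give $x=0$.
So $B$ is invertible.

Apply Lemma \ref{lem:hide} with $m=n$ and $x^*=R'\bar v/\|v\|$, where $0<R'<R$. If
$|x_n|\le\eta$, then
\[
\|B(x-x^*)\|\ge\frac{|\ip v{B(x-x^*)}|}{\|v\|}=\frac{h\,|x_n-x_n^*|}{\|v\|}
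\ge\frac{hR'}{\|v\|^2}-\frac{h\eta}{\|v\|}.
\]
By Lemma \ref{lem:v}, $h/\|v\|^2=2q/(\varrho-1)=E_N(q)$. Let $\eta\downarrow0$, then
$R'\uparrow R$, then $q\downarrow\mu$, and use the continuity of $E_N$.
\end{proof}

\begin{remark}
For $\mu<0$ the minimax residual tends to $2|\mu|R$ as $N\to\infty$. Thus the residual can be
driven to zero uniformly over the class if and only if $\mu\ge0$.
\end{remark}

\subsection{Distance to the solution}

Let $\mu>0$. The same step sizes are optimal for the distance when the anchor is removed. The
resulting iteration is the method of \cite{MT} with a damped reflection, as in \cite{KLL}.

\begin{algorithm}\label{alg2}
Take the steps of Lemma \ref{lem:steps}(a) and $\tilde u_0=u_0$. For $k=1,\dots,N$ set
\[
u_k=J_{\gamma_kF}(\tilde u_{k-1}-\gamma_kGu_{k-1}),\qquad
\tilde u_k=u_k-\frac{\gamma_k}{1+2\mu\gamma_k}(Gu_k-Gu_{k-1}).
\]
Return $\tilde u_N$. This uses $N+1$ evaluations of $G$.
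\end{algorithm}

\begin{theorem}\label{thm:dist}
Under Assumption \ref{ass} with $\mu>0$, Algorithm \ref{alg2} satisfies
\[
\|\tilde u_N-u^*\|\le R/\varrho_N(\mu/L).
\]
If $\mu\le L/2$, no $(N+1)$-call method has a smaller worst-case expected distance to $u^*$.
\end{theorem}

\begin{proof}
Put $s_k=1+2\mu\gamma_k$, $c_k=s_1\cdots s_k$, $c_0=1$, $d_k=u_k-u_{k-1}$ and
$y_k=u_k-\tilde u_k$. There is $a_k\in Au_k$ with
\[
\gamma_ka_k-s_ky_k=\tilde u_{k-1}-u_k=-(d_k+y_{k-1}).
\]
Let $\xi=u_k-u^*$. Using
\begin{equation}\label{minty}
\ip{a_k}{u_k-u^*}\ge\mu\|u_k-u^*\|^2,
\end{equation}
we obtain
\begin{align*}
\|\tilde u_{k-1}-u^*\|^2&=\|\xi\|^2+2\ip{\gamma_ka_k-s_ky_k}{\xi}+\|d_k+y_{k-1}\|^2\\
&\ge s_k\|\tilde u_k-u^*\|^2-s_k\|y_k\|^2+\|d_k+y_{k-1}\|^2.
\end{align*}
Multiplying by $c_{k-1}$ and summing gives $R^2\ge c_N\|\tilde u_N-u^*\|^2+\Sigma$. We have
$c_k\|y_k\|^2\le c_{k-1}L^2\gamma_k^2\|d_k\|^2/s_k$, so $\Sigma\ge0$ by \eqref{adm} and Lemma
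\ref{lem:sum}. Since $c_N=\varrho_N(\mu/L)^2$, the upper bound follows.

For the lower bound, let $u_0=0$, $L=1$ and $\mu<q\le3/5$. By Lemma \ref{lem:v},
$q^2\zeta^2\le q^2(2+q^2)<1$. Let $K$ be the skew-symmetric tridiagonal matrix of order $n+1$,
and $\hat x$ the vector, given by
\begin{equation}\label{K2}
K_{j,j+1}=1\quad(j<n),\qquad K_{n,n+1}=\sqrt{q\zeta},\qquad
\hat x=\big(\bar v_1,\dots,\bar v_n,\sqrt{\zeta/q}\,\big).
\end{equation}
The matrix $B=qI+K$ is invertible. Because $\bar v_n=1$ and $\bar v_{n+1}=\zeta$, entries
$2,\dots,n+1$ of $B\hat x$ vanish. Lemma \ref{lem:v} also gives
$\|\hat x\|^2=\zeta\varrho^2/q$, so $\hat x_{n+1}/\|\hat x\|=1/\varrho_N(q)$. Apply Lemma
\ref{lem:hide} with $m=n+1$ and $x^*=R'\hat x/\|\hat x\|$. With probability at least $1-\eta$,
the output satisfies $\|u-u^*\|\ge R'/\varrho_N(q)-2\eta$. Pass to the limit as before.
\end{proof}

For $0<q=\mu/L\le1/2$, the optimal asymptotic contraction factor per evaluation of $G$ is
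therefore $\lim_N\varrho_N(q)^{-1/N}=\sqrt{1+q^2/4}-q/2$.

\subsection{The effect of double inertia}

Let $\mu=0$. By Theorem \ref{thm:main}, inertia cannot improve on Algorithm \ref{alg1} under
Assumption \ref{ass} alone. We now show that it does when $G$ is monotone. Take
\[
\gamma_k=\frac{1}{\sqrt{120}\,L}\Big(6-\frac1{N+1-k}\Big),
\]
and let $T_k,\lambda_k,\beta_k$ be given by \eqref{coef}. Thus $\beta_k=1-\lambda_k$ for
$k\ge1$, and $\beta_0=\beta_N=0$. Put
\begin{gather*}
p_k=6-\frac1{N+1-k}-\beta_k,\qquad \nu_k=1+\beta_{k-1}^2,\\
\sigma_k=\frac{p_k\nu_k-\beta_k\nu_{k+1}}{60},\qquad \tau_k=\frac{p_k\beta_{k-1}^2}{60}.
\end{gather*}
Since $p_k\ge4$ and $1\le\nu_k\le2$, we have $\sigma_k>0$. Hence
$\gamma_k'=\gamma_k/(1+\sigma_k)$ is smaller than $1/L$.

\begin{algorithm}\label{alg3}
Take $u_{-1}=u_0=w_1$ and $r_0=0$. For $k=1,\dots,N$ set
\begin{align*}
z_k&=\lambda_kw_k+(1-\lambda_k)(u_{k-1}-\beta_{k-1}r_{k-1})-\gamma_kGu_{k-1},\\
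u_k&=J_{\gamma_k'F}\Big(\frac{z_k+\sigma_ku_{k-1}-\tau_k(u_{k-1}-u_{k-2})}{1+\sigma_k}\Big),\\
r_k&=\gamma_k(Gu_k-Gu_{k-1})-\sigma_k(u_k-u_{k-1})-\tau_k(u_{k-1}-u_{k-2}),\\
w_{k+1}&=\beta_kw_k+(1-\beta_k)u_k.
\end{align*}
Return $u_N$. This uses $N$ evaluations of $G$ and $N$ resolvents.
\end{algorithm}

\begin{theorem}\label{thm:inertia}
Let Assumption \ref{ass} hold with $\mu=0$, and let $G$ be monotone. Then Algorithm \ref{alg3}
satisfies
\begin{equation}\label{inertial}
\res(u_N)\le\sqrt{\frac{40}3}\;\frac{LR}{N-(1+\ln N)/6}.
\end{equation}
For $N\ge18$, this is strictly less than $4LR/(N+1)$.
\end{theorem}

\begin{proof}
The resolvent step gives \eqref{star}. Also $T_0\ge(6N-1-\ln N)/(\sqrt{120}\,L)$. So
\eqref{inertial} follows from Lemma \ref{lem:key} once we show $\Sigma\ge0$.

We use the notation of that lemma, with $d_0=0$ and $d_{N+1}=-y_N$. Put $c=1/\sqrt{120}$,
$g_k=(Gu_k-Gu_{k-1})/(LT_{k-1})$ and $g_{N+1}=0$. Then $\|g_k\|\le\|d_k\|$ and
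\[
y_k=c(p_k+\beta_k)g_k-\sigma_kd_k-\tfrac1{60}p_k\beta_{k-1}d_{k-1}.
\]
By \eqref{Sigma},
\begin{equation}\label{S3}
\Sigma=\sum_{k=1}^{N+1}\|d_k\|^2+2c\sum_{k=1}^N(p_k+\beta_k)\ip{g_k}{d_{k+1}}-Y,
\end{equation}
where $Y=2\sum_{k=1}^N\ip{d_{k+1}}{\sigma_kd_k+\tfrac1{60}p_k\beta_{k-1}d_{k-1}}$.

Use the monotonicity of $G$ at $u_{k-1},u_{k+1}$ for $k<N$, and at $u_{N-1},u_N$ for $k=N$. In
both cases $\ip{g_k+\beta_kg_{k+1}}{d_k+\beta_kd_{k+1}}\ge0$. The sum of these inequalities is
\[
\sum_{k=1}^N\ip{g_k}{\beta_kd_{k+1}+\nu_kd_k+\beta_{k-1}d_{k-1}}\ge0.
\]
With $D_k=p_kd_{k+1}-\nu_kd_k-\beta_{k-1}d_{k-1}$, it follows that
\begin{equation}\label{young}
\begin{aligned}
2c\sum_{k=1}^N(p_k+\beta_k)\ip{g_k}{d_{k+1}}&\ge2c\sum_{k=1}^N\ip{g_k}{D_k}\\
&\ge-\frac12\sum_{k=1}^N\|d_k\|^2-\frac1{60}\sum_{k=1}^N\|D_k\|^2.
\end{aligned}
\end{equation}

Expand $\sum_k\|D_k\|^2$. By the definition of $\sigma_k$, the mixed terms add up to $-60Y$. The
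coefficient of $\|d_1\|^2$ is $1+\beta_1^2\le2$. For $k\ge1$, the coefficient of $\|d_{k+1}\|^2$
is at most $p_k^2+\nu_{k+1}^2+1$. All steps lie in $[5c/L,6c/L]$, so
$\lambda_k\le6/(5(N+1-k))$. Therefore $p_k\le5+\lambda_k/6$. Since also
$\nu_{k+1}\le2-\lambda_k$,
\[
p_k^2+\nu_{k+1}^2+1\le30-\tfrac73\lambda_k+\tfrac{37}{36}\lambda_k^2\le30.
\]
Thus $\frac1{60}\sum_k\|D_k\|^2\le\frac12\sum_{k=1}^{N+1}\|d_k\|^2-Y$. Together with \eqref{S3}
and \eqref{young}, this gives $\Sigma\ge0$.

The last assertion says that $N-(1+\ln N)/6-\sqrt{5/6}\,(N+1)>0$. This holds at $N=18$, and the
left side increases from there on.
\end{proof}

\begin{remark}
For $k\ge3$ and $N-k\to\infty$ we have $\lambda_k\to0$, $\sigma_k\to2/15$ and $\tau_k\to1/12$.
The coefficients of the update then tend to those of \eqref{frab} with
\[
\gamma=\frac{15}{17L}\sqrt{\frac3{10}}\approx\frac{0.483}{L},\qquad
\theta_1=\frac3{68},\qquad\theta_2=\frac5{68}.
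\]
The second inertial parameter is positive, whereas \cite{IAA,Tran} require $\theta_2\le0$.
\end{remark}

\section{Applications}\label{sec4}

\subsection{Application to mixed variational inequalities}

Let $f$ be proper, convex and lower semicontinuous, and let $G$ be monotone and $L$-Lipschitz.
We seek $u^*$ such that
\[
\ip{Gu^*}{u-u^*}+f(u)-f(u^*)\ge0\qquad\text{for all }u\in H.
\]
This is \eqref{inc} with $F=\partial f$, whose resolvents are the proximal maps of $f$. If a
solution lies within distance $R$ of $u_0$, Theorem \ref{thm:inertia} gives
\[
\operatorname{dist}\big(0,Gu_N+\partial f(u_N)\big)\le\big(\sqrt{40/3}+o(1)\big)\frac{LR}N.
\]
Apart from $u_0$, the mapping $G$ is evaluated only in the domain of $f$. The bound covers
monotone equations and constrained smooth convex-concave saddle point problems.

\subsection{Application to non-monotone variational inequalities}

Let $C$ be closed and convex, let $u_0\in C$, and let $G$ be $L$-Lipschitz. In place of
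monotonicity, assume that some $u^*\in C$ with $\|u_0-u^*\|\le R$ satisfies the strong Minty
condition
\begin{equation}\label{SM}
\ip{Gu}{u-u^*}\ge\mu\|u-u^*\|^2\qquad\text{for all }u\in C.
\end{equation}
Linear convergence under this condition is proved in \cite{KLL}. We obtain the exact optimal
bound.

\begin{theorem}\label{thm:vi}
Let $0<\mu\le L/2$. Consider deterministic methods that evaluate $G$ at most $N+1$ times and
access $C$ through a bounded number of projections. The minimax distance from the output to
$u^*$ equals $R/\varrho_N(\mu/L)$. It is attained by Algorithm \ref{alg2} with
$J_{\gamma F}=P_C$.
\end{theorem}

\begin{proof}
The upper bound in Theorem \ref{thm:dist} uses monotonicity only through \eqref{minty}. For
$F=N_C$, that inequality follows from \eqref{SM}.

For the lower bound let $u_0=0$, $L=1$ and $q=\mu$. Take $K$ and $\hat x$ from \eqref{K2}, and
put $B=qI+K$ and $x^*=R\hat x/\|\hat x\|$. Split $K=U+W$ as in Lemma \ref{lem:hide}. For
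orthonormal vectors $e_1,\dots,e_{n+1}$ of $H$, set
\[
C=\Big\{\sum_jx_je_j:0\le x_j\le x_j^*\Big\},\qquad Gu=Wu-Bx^*.
\]
Then $G$ is $1$-Lipschitz. The entries of $qI+U$ are nonnegative, so for $u\in C$,
\[
\ip{Gu}{u-x^*}=\ip{B(u-x^*)}{u-x^*}+\ip{(qI+U)u}{x^*-u}\ge\mu\|u-x^*\|^2.
\]
Thus \eqref{SM} holds with $u^*=x^*$.

If $u$ is orthogonal to all $e_j$ with $j>k$, then $P_Cu$ depends only on $e_1,\dots,e_k$, and
$Gu$ depends only on $e_1,\dots,e_{k+1}$. We may assume that the method makes exactly $n$
evaluations. When it submits its $k$th evaluation point, choose $e_k$ orthogonal to
$e_1,\dots,e_{k-1}$ and to all points submitted so far. At the end, choose $e_{n+1}$ in the same
way and also orthogonal to the output. All answers are consistent with the final pair $(C,G)$.
The output is at distance at least $x_{n+1}^*=R/\varrho_N(q)$ from $u^*$.
\end{proof}

\section{Conclusion}\label{sec5}

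We have found the exact minimax residual of \eqref{inc}, for every number of forward evaluations
and every modulus of monotonicity of the sum. A forward-reflected-anchored-backward algorithm
with a moving anchor is optimal. Randomization, extra resolvents and inertia cannot improve it.
When the sum and the forward operator are both monotone, double inertia gives a strictly better
guarantee.

Two limitations should be noted. First, the coefficients of our algorithms depend on the horizon
$N$. Second, the lower bound in Theorem \ref{thm:main} relies on allowing both summands to be
non-monotone. We have not determined the exact constant when $F$ and $G$ are each monotone.
There a gap remains between the lower bound $3\sqrt3/2\approx2.60$ of \cite{SA} and our upper
bound $\sqrt{40/3}\approx3.65$.

\end{document}
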